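\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\map}{\mathcal M}
\renewcommand{\b}{\boldsymbol}
\newcommand{\bone}{\b 1}
\newcommand{\rmax}{\overline r}
\newcommand{\rmin}{\underline r}

\begin{document}

\title{An elementary proof of the Perron--Frobenius theorem for second order eigenvector centralities, with a correction for negative exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arrigo, Higham and Tudisco rank the nodes of a network by the positive eigenvector of a map built from a nonnegative matrix, a nonnegative cubic tensor and a power mean of exponent $p$. Their main theorem asserts that this eigenvector exists and is unique and maximal when the graph of the map is strongly connected, and that the power method finds it when the graph is also aperiodic. We give a proof of about one page, without fixed point theorems, projective metrics, derivatives, or any result of Perron--Frobenius theory. For $p\ge0$ we obtain the whole theorem under its original hypotheses. For each $p<0$ we show that its existence claim can fail. In that range the same proof gives existence under an irreducibility condition, and gives all the other conclusions whenever a positive eigenvector exists.
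\\[.5em]
\textbf{AMS subject classifications.} 15A69, 15B48, 47H07, 05C82
\\[.5em]
\textbf{Keywords.} Eigenvector centrality, Nonnegative tensor, Power mean, Power method, Perron--Frobenius theory.
\end{abstract}

\section{Introduction and motivation}

Eigenvector centrality scores a node by the scores of its neighbours. Arrigo, Higham and Tudisco \cite{AHT} let triangles contribute as well: each triangle passes to a node a power mean of the scores at its other two corners. The resulting measures, which include a spectral clustering coefficient, solve a nonlinear eigenvalue problem. That they are well defined and computable is the content of \cite[Theorem 4.1]{AHT}, whose proof invokes seven results from nonlinear Perron--Frobenius theory.

The purpose of this note is to prove that theorem directly. We use the fact that in a strongly connected graph some edge leaves every nonempty proper set of nodes. Applied to the smallest entries of a vector, this fact gives an a priori bound. Applied to the nodes where a ratio is largest, it gives an eigenvector. Applied to the nodes where two eigenvectors touch, it gives uniqueness and both maximality statements at once. One further comparison gives convergence in the aperiodic case. The only analysis needed is continuity and compactness in $\R^n$.

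The statement in \cite{AHT} cannot be proved exactly as printed. It allows every real exponent $p$, and for each $p<0$ there is a network that satisfies its hypotheses and has no positive eigenvector. Theorem~\ref{thm:main} below proves all of its conclusions for $p\ge0$, and for $p<0$ in every instance in which its existence claim is true. It also proves that claim for all $p$ under an irreducibility condition, which holds if the matrix is irreducible and has nonzero weight. An index misprint in the eigenvalue bounds is corrected along the way.

Section~\ref{sec:bgr} fixes notation and describes earlier proofs. Section~\ref{sec:model} recalls the model, and section~\ref{sec:theory} contains the theorem and its proof. Section~\ref{sec:example} gives the counterexample and shows in what sense the irreducibility condition is sharp. We conclude in section~\ref{sec:conc}.

\section{Background and related work}\label{sec:bgr}

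\subsection{Notation}

Let $V=\{1,\dots,n\}$. We take $n\ge2$, the case $n=1$ being trivial. Inequalities and absolute values of vectors are entrywise, so $\b x<\b y$ means $x_i<y_i$ for all $i$. The vector of ones is $\bone$, and $\|\cdot\|$ is any norm.

An edge $i\to j$ of a directed graph on $V$ \emph{leaves} a set $I$ if $i\in I$ and $j\notin I$. A strongly connected graph is \emph{aperiodic} if its cycle lengths have greatest common divisor one. In that case there is an $N$ such that every node has a walk of length exactly $N$ to every node. (The lengths of the closed walks through a fixed node are closed under addition and have greatest common divisor one, so they include all large integers. Route each walk through that node.)

\subsection{Earlier proofs}

The proof in \cite{AHT} takes a nonnegative eigenvector from \cite[Theorem 5.4.1]{LN} and a positive one from Gaubert and Gunawardena \cite{GG}, who work with orbits that are bounded in Hilbert's projective metric. It then computes the Jacobian and applies \cite[Theorems 6.1.7, 6.4.6, 6.5.6 and Lemma 6.5.7]{LN} for maximality, uniqueness and convergence. The eigenvalue bounds come from \cite[Theorem 7.1]{GTH}. Friedland, Gaubert and Han \cite{FGH} treat polynomial maps in a similar way, combining \cite{GG} with Nussbaum's theorems \cite{N86,N88} and the linear theory for the Jacobian. Lins \cite{Lins} gives general existence criteria and applies them to sums of power means.

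\subsection{Origins of the ideas used here}

Our steps have classical antecedents. Bounding and optimizing the ratios $(A\b x)_i/x_i$ goes back to Collatz \cite{Collatz} and Wielandt \cite{Wielandt}, and perturbing one coordinate of an extremal vector is a familiar device for matrices. Our a priori bound is an explicit case of \cite[Theorems 4 and 5]{GG}, and the estimate behind it is of the ``power-bounded below'' type of \cite{N86}. Scaling two eigenvectors until they touch is a standard argument, used for nonlinear maps in \cite{Morishima,Oshime} and for tensors in \cite{CPZ}. The closest elementary convergence proof that we know is Pearson's \cite{Pearson}, which combines a limit point with the strict monotonicity of an iterate.

The results of \cite{CPZ,Pearson} on uniqueness and convergence assume an irreducible tensor, and the triangle tensors of \cite{AHT} are never irreducible. Our contribution is a short arrangement of these elementary ideas that works under the graph hypothesis of \cite{AHT}. It is possible because strict monotonicity is only ever needed when the \emph{larger} of two vectors is positive; see \eqref{eq:strict}.

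\section{The eigenvector model}\label{sec:model}

For $p\ne0$ let $\mu_p(a,b)=\big((|a|^p+|b|^p)/2\big)^{1/p}$, with the limiting value $0$ if $p<0$ and $ab=0$. Let $\mu_0(a,b)=\sqrt{|ab|}$.

\begin{definition}[\cite{AHT}]\label{def:map}
Fix $\alpha\in[0,1]$, $p\in\R$, and nonnegative $M\in\R^{n\times n}$ and $\b T\in\R^{n\times n\times n}$. The map $\map:\R^n\to\R^n$ is given by
\begin{equation}\label{eq:map}
\map(\b x)_i=\sum_j\alpha M_{ij}\,x_j+\sum_{j,k}(1-\alpha)\b T_{ijk}\,\mu_p(x_j,x_k).
\end{equation}
Its graph $G_\map$ has an edge $i\to j$ when $\alpha M_{ij}+(1-\alpha)\sum_k(\b T_{ijk}+\b T_{ikj})>0$, that is, when $x_j$ occurs in a term of $\map(\b x)_i$ with positive coefficient. An eigenvector is a vector $\b v\ne0$ with $\map(\b v)=\lambda\b v$ for some scalar $\lambda$.
\end{definition}

Term by term, we see that $\map(\theta\b v)=\theta\map(\b v)$ for $\theta>0$, that $|\map(\b v)|\le\map(|\b v|)$, and that $\map$ is continuous and order preserving on nonnegative vectors. Moreover,
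\begin{equation}\label{eq:strict}
0\le\b x\le\b y,\quad \b y>0,\quad x_j<y_j,\quad i\to j
\qquad\Longrightarrow\qquad \map(\b x)_i<\map(\b y)_i,
\end{equation}
because $\mu_p$ is symmetric and $\mu_p(x_j,x_k)\le\mu_p(x_j,y_k)<\mu_p(y_j,y_k)$ when $y_k>0$. All of this holds for every real $p$. For $\b x>0$ we write
\[
r_i(\b x)=\frac{\map(\b x)_i}{x_i},\qquad \rmin(\b x)=\min_i r_i(\b x),\qquad \rmax(\b x)=\max_i r_i(\b x).
\]
These ratios are continuous and unchanged by positive scaling of $\b x$. They are positive if $G_\map$ is strongly connected.

The next notion is needed only for negative exponents.

\begin{definition}\label{def:irr}
We call $\map$ \emph{irreducible} if for every nonempty proper $I\subset V$ there are $i\in I$ and $j,k\notin I$, possibly equal, with $\alpha M_{ij}+(1-\alpha)\b T_{ijk}>0$.
\end{definition}

For $\alpha=1$ this is irreducibility of $M$, and for $\alpha=0$ it is irreducibility of $\b T$ in the sense of \cite{CPZ}. For $p<0$ it coincides with indecomposability in the sense of \cite{GG}.

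\section{Existence, uniqueness, maximality and convergence}\label{sec:theory}

\begin{theorem}\label{thm:main}
Let $\map$ be as in Definition~\ref{def:map}, with $G_\map$ strongly connected. If $p\ge0$, or if $\map$ is irreducible, then $\map$ has a positive eigenvector. For every $p\in\R$, if $\map$ has a positive eigenvector $\b u$, then the following hold.
\begin{enumerate}
\item[(i)] Every positive eigenvector is a multiple of $\b u$.
\item[(ii)] The eigenvalue of $\b u$ is $\rho(\map)=\max\{|\lambda|:\map(\b v)=\lambda\b v,\ \b v\ne0\}$.
\item[(iii)] A nonnegative eigenvector with a zero entry has eigenvalue less than $\rho(\map)$.
\item[(iv)] If $G_\map$ is also aperiodic, then for every $\b x_0>0$ the iteration
\[
\b y_{k+1}=\map(\b x_k),\qquad \b x_{k+1}=\b y_{k+1}/\|\b y_{k+1}\|
\]
satisfies $\b x_k\to\b u/\|\b u\|$. For all $k\ge0$,
\begin{equation}\label{eq:CW}
\rmin(\b x_k)\le\rmin(\b x_{k+1})\le\rho(\map)\le\rmax(\b x_{k+1})\le\rmax(\b x_k),
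\end{equation}
and both $\rmin(\b x_k)$ and $\rmax(\b x_k)$ tend to $\rho(\map)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A bound.} Suppose that $p\ge0$ or that $\map$ is irreducible. Let $c$ be the smallest positive coefficient in \eqref{eq:map}, let $\Lambda=\rmax(\bone)$, and put
\[
K=\{\b x:\ \min_i x_i=1,\ \map(\b x)\le\Lambda\b x\}.
\]
Sort the entries of $\b x\in K$ as $1=\xi_1\le\dots\le\xi_n$, and let $I$ consist of the nodes carrying the first $m$ of them, where $1\le m<n$. For some $i\in I$, the sum $\map(\b x)_i$ has a term of size at least $c\sqrt{\xi_{m+1}}$. Indeed, if $p\ge0$, take an edge $i\to j$ leaving $I$, and use $x_j\ge\sqrt{x_j}$ or $\mu_p(x_j,x_k)\ge\sqrt{x_jx_k}\ge\sqrt{x_j}$. If $\map$ is irreducible, take $i,j,k$ from Definition~\ref{def:irr}; then $x_j$ and $\mu_p(x_j,x_k)$ are both at least $\xi_{m+1}$. Hence
\[
c\sqrt{\xi_{m+1}}\le\map(\b x)_i\le\Lambda\xi_m ,
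\]
and $K$ is bounded, by induction on $m$. It is also closed and contains $\bone$. Every $\b x>0$ with $\rmax(\b x)\le\Lambda$ has a multiple in $K$, so $\rmax$ attains a minimum $\rho$ over all positive vectors.

\smallskip
\emph{Existence.} Among the minimizers choose $\b u$ so that $I=\{i:r_i(\b u)=\rho\}$ has the fewest elements. If $I\ne V$, take an edge $i\to j$ leaving $I$ and decrease $u_j$ slightly. The ratio $r_j$ stays below $\rho$ by continuity. The other ratios keep their denominators, so none of them increases, and $r_i$ strictly decreases by \eqref{eq:strict}. Now all ratios are at most $\rho$ and fewer of them equal $\rho$, contrary to the choice of $\rho$ and $\b u$. So $I=V$, which says that $\map(\b u)=\rho\b u$.

\smallskip
\emph{Maximality and uniqueness.} From now on $p$ is arbitrary, and $\b u$ is any positive eigenvector, with eigenvalue $\rho>0$. Let $\map(\b v)=\lambda\b v$ with $\b v\ne0$. Scale $\b v$ by a positive factor so that $|\b v|\le\b u$ and $I=\{i:|v_i|=u_i\}$ is nonempty. For $i\in I$,
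\[
|\lambda|u_i=|\map(\b v)_i|\le\map(|\b v|)_i\le\map(\b u)_i=\rho u_i .
\]
This proves (ii). If $I\ne V$, choose $i$ to be the start of an edge leaving $I$. The last inequality is then strict by \eqref{eq:strict}, so $|\lambda|<\rho$. This proves (iii). It also proves (i): a positive $\b v$ has eigenvalue $\rho(\map)=\rho$, by (ii) applied to $\b v$, and so $I=V$.

\smallskip
\emph{Convergence.} Let $G_\map$ be aperiodic, and take $N$ as in section~\ref{sec:bgr}. Put $F=\map/\rho$, $\b z_k=F^k(\b x_0)$ and $t_k=\max_i(\b z_k)_i/u_i$, and choose $s>0$ with $\b x_0\ge s\b u$. Since $F$ preserves order and fixes the positive multiples of $\b u$, we have $s\b u\le\b z_k\le t_k\b u$, and $t_k$ is nonincreasing with limit $t\ge s$.

Any limit point $\b z$ of the bounded sequence $(\b z_k)$ satisfies $0<\b z\le t\b u$. Suppose that $z_j<tu_j$ for some $j$. By \eqref{eq:strict} with $\b y=t\b u$ and induction on $m$, we have $F^m(\b z)_i<tu_i$ whenever there is a walk of length $m$ from $i$ to $j$. Thus $F^N(\b z)<t\b u$. By continuity $\b z_{k+N}<t\b u$ for some $k$, contradicting $t_{k+N}\ge t$. Hence $\b z_k\to t\b u$. As $\b x_k=\b z_k/\|\b z_k\|$ for $k\ge1$, we get $\b x_k\to\b u/\|\b u\|$.

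Finally, apply $\map$ to $\rmin(\b x_k)\b x_k\le\b y_{k+1}\le\rmax(\b x_k)\b x_k$ and divide by $\|\b y_{k+1}\|$ to obtain
\[
\rmin(\b x_k)\,\b x_{k+1}\le\map(\b x_{k+1})\le\rmax(\b x_k)\,\b x_{k+1}.
\]
So $\rmin(\b x_k)$ is nondecreasing and $\rmax(\b x_k)$ is nonincreasing. Both tend to $\rho$ by continuity, and \eqref{eq:CW} follows.
\end{proof}

In \cite{AHT} the bounds \eqref{eq:CW} are printed with the quotients $(\b y_k)_i/(\b x_k)_i$, which equal $\|\b y_k\|$ for every $i$. The proof there shows that $(\b y_{k+1})_i/(\b x_k)_i=r_i(\b x_k)$ is intended, as above.

For the centralities proposed in \cite{AHT} with $\alpha>0$, the exponent needs no restriction.

\begin{corollary}
If $\alpha>0$ and $M$ is irreducible, then for every nonnegative $\b T$ and every $p\in\R$ the map $\map$ has a positive eigenvector, and (i)--(iv) hold. In particular, this applies when $\alpha>0$ and $M$ is the adjacency, random walk or PageRank matrix of a connected undirected network.
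\end{corollary}

\begin{proof}
Every nonempty proper $I\subset V$ admits $i\in I$ and $j\notin I$ with $\alpha M_{ij}>0$. So $G_\map$ is strongly connected, and Definition~\ref{def:irr} holds with $k=j$. The three matrices named are positive on the edges of the network, hence irreducible.
\end{proof}

\section{Example network with a negative exponent}\label{sec:example}

This section explains why Theorem~\ref{thm:main} treats $p<0$ separately. It plays no part in the proof. Fix $p<0$ and put $\kappa=2^{-1/p}>1$. Dropping either summand in the definition of $\mu_p$ gives
\begin{equation}\label{eq:kappa}
\mu_p(a,b)\le\kappa\min\{a,b\}\qquad(a,b>0).
\end{equation}
So an edge $i\to j$ need not make $\map(\b x)_i$ tend to infinity with $x_j$, which is what \cite{AHT} uses in order to apply \cite{GG}. The existence claim itself can fail, even for the binary triangle tensor $\b T_B$ of \cite{AHT}. This tensor has $(i,j,k)$ entry $1$ if $i,j,k$ form a triangle, and $0$ otherwise.

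\begin{proposition}
Let $p<0$, and let $m\ge3$ satisfy $(m-1)(m-2)>2\kappa$. Form a network from a clique on $\{1,\dots,m\}$ and a triangle on $\{m,m+1,m+2\}$, and take $\alpha=0$ and $\b T=\b T_B$. Then $G_\map$ is strongly connected and aperiodic, but $\map$ has no positive eigenvector.
\end{proposition}

\begin{proof}
Every edge lies in a triangle, so $G_\map$ is the network with each edge taken in both directions. It is strongly connected and has cycles of lengths two and three. Suppose that $\map(\b u)=\lambda\b u$ with $\b u>0$. The equation at the clique node with the smallest entry gives $\lambda\ge(m-1)(m-2)$. By symmetry we may assume $u_{m+2}\le u_{m+1}$. Then \eqref{eq:kappa} gives
\[
\lambda u_{m+1}=2\mu_p(u_m,u_{m+2})\le2\kappa u_{m+1},
\]
so $\lambda\le2\kappa$, a contradiction.
\end{proof}

For the harmonic mean, $p=-1$, we may take $m=4$, a network of six nodes.

An individual map can have a positive eigenvector without being irreducible. For example, $\bone$ is one when $\alpha=0$ and $\b T=\b T_B$ on a clique with at least three nodes. Theorem~\ref{thm:main} still gives (i)--(iv) for such maps, and an exact existence criterion is available in \cite[Theorem 3.1 and Remark 3.7]{Lins}. However, for $p<0$ irreducibility is the weakest sufficient condition that does not depend on the diagonal coefficients.

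\begin{proposition}
Let $p<0$ and let $G_\map$ be strongly connected. Then $\b x\mapsto\map(\b x)+\Delta\b x$ has a positive eigenvector for every nonnegative diagonal matrix $\Delta$ if and only if $\map$ is irreducible.
\end{proposition}

\begin{proof}
On positive vectors, $\Delta$ can be absorbed into the entries $M_{ii}$, or into $\b T_{iii}$ if $\alpha=0$. This preserves strong connectivity and irreducibility, so Theorem~\ref{thm:main} gives sufficiency.

Conversely, suppose that Definition~\ref{def:irr} fails for a set $I$. Then for $i\in I$, every term of $\map(\b x)_i$ with positive coefficient has an argument indexed by $I$. Let the only nonzero entry of $\Delta$ be $\Delta_{\ell\ell}=d$, where $\ell\notin I$ and $d>\kappa\,\rmax(\bone)$. Suppose that $\map(\b u)+\Delta\b u=\lambda\b u$ with $\b u>0$. The equation at $\ell$ gives $\lambda\ge d$. At a node $i\in I$ whose entry is largest within $I$, \eqref{eq:kappa} gives $\lambda u_i\le\kappa\,\map(\bone)_i\,u_i<du_i$, a contradiction.
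\end{proof}

\section{Conclusion}\label{sec:conc}

For a strongly connected graph, the theorem of Arrigo, Higham and Tudisco rests on two properties of the power mean. Strict monotonicity, valid for all $p$, makes a positive eigenvector unique and maximal, and makes the power method converge to it if the graph is aperiodic. The inequality $\mu_p(a,b)\ge\sqrt{ab}$, valid for $p\ge0$, supplies the compactness needed for existence. For $p<0$ existence can fail, and irreducibility restores it.

\end{document}
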